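# A SQUARE-ROOT LAW FOR INTEGRAL FUNCTIONALS OF A DENSITY IN A HYPERCONTRACTIVE BASIS

Claude

*Autonomous unpublished manuscript*

We study the estimation of $\int\phi(f,\cdot)\,d\mu$ when the sample is too small to estimate the density $f$. The known probability measure $\mu$ satisfies a logarithmic Sobolev inequality, and $f$ is bounded in $\mathbb L^2(\mu)$. For every Lipschitz $\phi$ and every set of $k$ eigenfunctions of bounded degree, we build an estimator that reaches any fixed accuracy with $O(\sqrt k)$ observations, up to the error made by projecting $f$ on these functions. This is the sample size known for quadratic functionals, and it is not sufficient in a histogram basis.

We give two applications, with matching lower bounds. On tensor-product ellipsoids in $d\to\infty$ variables, with $\log n=O((\log d)^{3/2})$, the minimax risk for the total variation distance to $\mu$ has the order of the square of the minimax $\mathbb L^1$ risk for $f$. For the entropy of a density bounded from below, it has the order of the fourth power. In exponential families on the discrete cube with $k$ interactions of bounded order, and with $f$ and $\log f$ bounded in $\mathbb L^2(\mu)$, both functionals can be estimated uniformly consistently if and only if $k=o(n^2)$. Estimating $f$ requires $k=o(n)$.

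*Key words and phrases.* Integral functionals, entropy, total variation, projection methods, hypercontractivity, high dimension, minimax risk.

## 1. Introduction

Suppose that we observe an i.i.d. sample $X_1,\dots,X_n$ whose density with respect to a known probability measure $\mu$ is $f$, and that we want to estimate
$$T(f)=\int\phi(f(x),x)\,d\mu(x).$$
Laurent (1996) treated this problem in two steps. For a quadratic $\phi$, she projected $f$ on $k$ elements of an orthonormal basis and obtained an estimator with variance $O(1/n+k/n^2)$. For a general smooth $\phi$, she expanded $T$ around a preliminary estimator of $f$. This gives efficiency for densities of $d$ variables with smoothness above $d/4$; see also Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996).

The two steps do not have the same strength. The first works as soon as $n\gg\sqrt k$. The second needs an estimator of $f$, and hence $n\gg k$. In high dimension, where $k$ is a power of $d$, the difference is large, and one would like to know whether the square root is a privilege of quadratic functionals.

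In the classical models the square root is indeed lost. For a histogram with $k$ cells, entropy and total variation require of order $k/\log k$ observations [Valiant and Valiant (2011), Wu and Yang (2016)]. In the white noise model, the $\mathbb L^1$ norm is only logarithmically easier to estimate than the signal [Lepski, Nemirovski and Spokoiny (1999), Han, Jiao and Mukherjee (2020)]. For exponential families, the general theory of smooth functionals requires $k=o(n)$ [Koltchinskii and Li (2023)], and Bhattacharyya, Gayen, Meel and Vinodchandran (2020) estimate total variation by first learning the distribution.

We show that the answer is different when the basis consists of eigenfunctions of a hypercontractive Markov semigroup. This includes the Hermite, Walsh and Fourier bases in any dimension. Call the eigenvalue of a basis function its degree, and let $S_Mf$ be the projection of $f$ on $k$ basis functions of degree at most $\lambda$. If $\|f\|_2\le b$ and $\phi$ is 1-Lipschitz, we estimate $T(f)$ with error at most $\|f-S_Mf\|_1+\varepsilon$ as soon as
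$$n\ge(2^\lambda b/\varepsilon)^{C\lambda}\sqrt k ,$$
where $C$ is absolute. No preliminary estimator is used. In Section 3 we deduce the minimax rates on high-dimensional tensor-product ellipsoids for integrands of smoothness between 1 and 2. We also find the exact consistency threshold $k=o(n^2)$ in homogeneous exponential families of bounded degree, under $\mathbb L^2$ bounds on $f$ and $\log f$.

The closest earlier results concern linear models and testing. Kong and Valiant (2018) and Kong, Valiant and Brunskill (2020) estimate certain nonquadratic quantities from about $\sqrt k$ observations when the $k$ features are Gaussian. Lee, Kong, Pacchiano, Muthukumar and Brunskill (2023) treat sub-Gaussian features and a uniformly bounded regression function. They estimate moments, at a cost exponential in $1/\varepsilon$. That route is not available here, since $S_Mf$ is unbounded and its moments need not determine its law. De, Li, Nadimpalli and Servedio (2024) use a quadratic statistic to detect a polynomial truncation of a hypercontractive measure from $O(\sqrt k)$ observations.

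The idea of our construction is to estimate the function $\phi(S_Mf,\cdot)$ itself, but in a weak sense. We ask for a small bias in $\mathbb L^2$ and for a covariance operator with small Hilbert–Schmidt norm, although its trace may be very large. The empirical projection has this property when $n\gg\sqrt k$, and Theorem 1 shows that the property survives composition with a Lipschitz function. The role of Hilbert–Schmidt norms in functional estimation goes back to Ibragimov, Nemirovskii and Khas'minskii (1986).

The results concern the regime in which the rate $n^{-1/2}$ is out of reach. We do not know the optimal dependence of the sample size on $\varepsilon$, and for this reason our bounds on ellipsoids have matching exponents only when $\log n=o((\log d)^2)$. We make no claim about computing time.

## 2. Estimation of $\phi(S_Mf)$

Let $(\mathcal X,\mu)$ be a standard probability space. Integrals and norms refer to $\mu$. Let $(p_i)_{i\in D}$ be a real orthonormal basis of $\mathbb L^2(\mu)$ with $p_0=1$. Each $p_i$ has a *degree* $\lambda_i\ge0$, with $\lambda_0=0$, and we define $R_tp_i=e^{-t\lambda_i}p_i$. We assume the following.

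**A1.** For every $t\ge0$, $R_t$ is given by a Markov kernel.

**A2.** $\|R_tg\|_{1+e^{2t}}\le\|g\|_2$ for all $t\ge0$ and $g\in\mathbb L^2(\mu)$.

Under A1, condition A2 is equivalent to the logarithmic Sobolev inequality
$$\operatorname{Ent}(g^2):=\int g^2\log\frac{g^2}{\|g\|_2^2}\le2\sum_i\lambda_i\langle g,p_i\rangle^2\tag{2.1}$$
[Gross (1975); Deuschel and Stroock (1989), Section 6.1]. Any other constant in (2.1) is reduced to 2 by rescaling the degrees. Both conditions pass to product spaces, with the product basis and with the degrees added.

For a finite nonempty set $M\subset D$, let $V_M$ be the span of $(p_i)_{i\in M}$ and $S_M$ the orthogonal projection on $V_M$. The degree of $M$ is $\max_{i\in M}\lambda_i$. For a random function $Y$ with $E\|Y\|_2^2<\infty$, put
$$\Gamma_Y(x,y)=\operatorname{Cov}(Y(x),Y(y)),\qquad v(Y)=\|\Gamma_Y\|_{\mathbb L^2(\mu\otimes\mu)} .$$
Thus $v(Y)$ is the Hilbert–Schmidt norm of the covariance operator, and
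$$\operatorname{Var}\langle Y,h\rangle\le v(Y)\|h\|_2^2.\tag{2.2}$$
Each observation provides an unbiased estimator of $P=S_Mf$, namely
$$Y_j=\sum_{i\in M}p_i(X_j)\,p_i .\tag{2.3}$$

By Fourier expansion of $\phi$, it is enough to estimate $e^{\mathrm itP}$. The product $\prod_j(1+\mathrm itY_j/n)$ has almost the right expectation. However, its variance involves exponential moments of $\Gamma_{Y_1}/n$, which A2 does not control. Keeping only a fixed number of powers of $P$ does not solve the problem either, since already the cube of a normal variable is not determined by its moments [Berg (1988)].

We therefore replace multiplication by $P$ with the operator
$$A(P)h=R_\tau(P\,R_\tau h),$$
where $\tau>0$ is small. This operator is linear in $P$ and self-adjoint, and A2 makes it bounded. We set
$$\hat u_t=\Big(I+\frac{\mathrm it}nA(Y_n)\Big)\cdots\Big(I+\frac{\mathrm it}nA(Y_1)\Big)1,\qquad
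\hat g=\phi(0,\cdot)+\sum_lc_l\,\hat u_{t_l}.\tag{2.4}$$
Here $\sum_lc_l(x)e^{\mathrm it_lu}$ is a trigonometric approximation of $\phi(u,x)-\phi(0,x)$. It is specified, together with $\tau$, in Section 4.1. We state the result for general $Y_j$, because it will be applied repeatedly.

**THEOREM 1.** *Assume* A1 *and* A2. *Let $\lambda,b\ge1$ and $0<\varepsilon\le1$, and let $M$ have degree at most $\lambda$. Let $\phi$ be measurable and 1-Lipschitz on $\mathbb R$ in its first argument, with $\phi(0,\cdot)\in\mathbb L^2(\mu)$. Put*
$$W=(2^\lambda b/\varepsilon)^{C_0\lambda},$$
*where $C_0$ is a sufficiently large absolute constant. The parameters in* (2.4) *can be chosen, depending only on $\phi,\lambda,b$ and $\varepsilon$, so that the following holds. If $Y_1,\dots,Y_n$ are any i.i.d. random elements of $V_M$ with mean $P$, $\|P\|_2\le b$, and if $n\ge W\max\{1,v(Y_1)\}$, then*
$$\|E\hat g-\phi(P,\cdot)\|_2\le\varepsilon,\qquad v(\hat g)\le\frac{W\,v(Y_1)}n .$$

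**COROLLARY 1.** *In the setting of Theorem 1, let $Y_j$ be given by* (2.3) *and let $\hat T_n=\int\hat g$. There is an absolute constant $C_1$ such that, if*
$$n\ge(2^\lambda b/\varepsilon)^{C_1\lambda}\sqrt{|M|},$$
*then for every density $f$ with $\|f\|_2\le b$,*
$$E|\hat T_n-T(f)|\le\|f-S_Mf\|_1+\varepsilon .$$
*The bound remains true with a supremum inside the expectation, taken over all 1-Lipschitz $\phi$ that do not depend on $x$.*

**COMMENTS.**

1. By Kantorovich duality, the last assertion estimates the law under $\mu$ of the likelihood ratio $f$, in Wasserstein distance.

2. Given a second sample with unknown density $f'$, $\|f'\|_2\le b$, one may apply Theorem 1 to the differences $Y_j-Y_j'$. This estimates $\int|f-f'|$, up to the projection error, with the same order of sample size.

3. A spectral gap cannot replace A2, even for bounded densities. This follows from the usual moment-matching argument. Let $\mu$ be uniform on $\{1,\dots,k\}\times\{-1,1\}$ and give degree 1 to all nonconstant basis functions, so that A1 holds. Fix $m$, and choose two laws on $[-\frac12,\frac12]$ with the same first $m$ moments and different values of $E|U|$. Let $f(j,y)=1+yU_j$, where the $U_j$ are drawn independently from one of these laws. The two mixtures coincide unless some label $j$ is observed more than $m$ times, an event of probability at most $n^{m+1}/k^m$. On the other hand, $\int|f-1|$ concentrates around different values. So a fixed accuracy, depending on $m$, requires $n\ge ck^{m/(m+1)}$.

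**EXAMPLE 1.** Conditions A1 and A2 hold for the Hermite polynomials under the standard Gaussian measure on $\mathbb R^d$ [Nelson (1973)]. They also hold for the monomials under the uniform measure on $\{-1,1\}^d$ [Bonami (1970)]. In both cases the degree is the usual one. For fixed $\ell$ and fixed accuracy, Corollary 1 handles all the terms of degree at most $\ell$ with $O(d^{\ell/2})$ observations.

**EXAMPLE 2.** On $[0,1]$, take the trigonometric basis and give frequency $m$ the degree $\omega_m=\log(1+4\pi^2m^2)$. Then $R_t$ is a gamma mixture of periodic heat kernels, so A1 holds.

To check (2.1), let $g_0=g-\int g$ and let $z_m$ be the complex Fourier coefficients of $g$. The inequalities of Rothaus (1985) and Hirschman (1957) state that
$$\operatorname{Ent}(g^2)\le\operatorname{Ent}(g_0^2)+2\|g_0\|_2^2,\qquad
\operatorname{Ent}(g_0^2)\le\sum_{m\ne0}|z_m|^2\log\frac{\|g_0\|_2^2}{|z_m|^2}.$$
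The last sum is at most $\sum\omega_m|z_m|^2$, because $\sum_{m\neq0}e^{-\omega_m}\le1$. Since $\omega_m\ge2$ for $m\ne0$, (2.1) follows. Hence A1 and A2 hold for the Fourier basis of $[0,1]^d$, for every $d$.

## 3. Estimation of $\int\phi(f)$

### 3.1. Main results

For a class $\mathscr F$ of densities, write
$$\mathcal R_n(T,\mathscr F)=\inf_{\hat T}\sup_{f\in\mathscr F}E_f|\hat T-T(f)|,\qquad
\mathcal D_n(\mathscr F)=\inf_{\hat f}\sup_{f\in\mathscr F}E_f\|\hat f-f\|_1 .$$

We begin with ellipsoids. Fix a measure $\nu$ for one coordinate, with a basis $(e_m)$ and degrees $0=\omega_0<\omega_1\le\omega_2\le\cdots$. Assume that this system satisfies A1 and A2, and that $\sum_me^{-t_0\omega_m}<\infty$ for some $t_0>0$. Let $\mu=\nu^{\otimes d}$, $p_i(x)=\prod_je_{i_j}(x_j)$ and $\lambda_i=\sum_j\omega_{i_j}$. For $s>0$ and $L>1$, consider
$$\mathscr E_d=\Big\{f\text{ density}:\ \sum_ie^{s\lambda_i}\langle f,p_i\rangle^2\le L^2\Big\}.$$
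In Example 2 the weights are $\prod_j(1+4\pi^2i_j^2)^s$, so $\mathscr E_d$ is the periodic Sobolev ellipsoid of mixed smoothness $s$. In Example 1, it contains every density with $\mathbb L^2$ norm at most $L$ after the noise $R_{s/2}$ has been applied to it. Put
$$\rho=e^{-s\omega_1/2},\qquad\kappa=\frac{\log n}{\log d},\qquad r=\rho^\kappa=n^{-s\omega_1/(2\log d)},\qquad\eta=1+\frac{\kappa^2}{\log d}.$$

Let $\Phi_1$ be the set of measurable $\phi$ that are 1-Lipschitz in $u$ and satisfy $|\phi(1,x)|\le1$. For $1<\beta\le2$, let $\Phi_\beta$ be defined by
$$|\phi(1,x)|\le1,\qquad|\phi'(1,x)|\le1,\qquad|\phi'(u,x)-\phi'(u',x)|\le|u-u'|^{\beta-1},$$
where $\phi'=\partial\phi/\partial u$.

For $\beta=1$ we use Corollary 1. For $\beta>1$ the projection bias must be corrected. Let $S_j$ be the projection associated with $M_j=\{i:\lambda_i\le j\omega_1\}$, and let $\Delta_j=S_jf-S_{j-1}f$. We shall estimate
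$$T_\ell(f)=\int\phi(S_\ell f,\cdot)+\sum_{j=\ell+1}^{2\ell}\big\langle\phi'(S_{2\ell-j}f,\cdot),\Delta_j\big\rangle .\tag{3.1}$$
In each inner product the two indices add up to $2\ell$. For this reason the correction costs no more observations than the first term.

**THEOREM 2.** *Let $1\le\beta\le2$ and $\phi\in\Phi_\beta$. The constants $C$ and $d_0$ below depend only on $s,L,\beta$, the one-coordinate system and, in* (ii), *on $a$.*

(i) *For all $n,d\ge2$,*
$$\mathcal R_n(T,\mathscr E_d)\le e^{C\eta}r^{2\beta}.$$

(ii) *Suppose that for some $a>0$ and $\gamma\in\mathbb R$,*
$$\phi(1+u,x)-\phi(1,x)-\gamma u\ge a|u|^\beta\qquad\text{for all }|u|\le a\text{ and all }x.$$
*If $d\ge d_0$, $n\geq2$ and $\log n\le(\log d)^2$, then*
$$\mathcal R_n(T,\mathscr E_d)\ge e^{-C\eta}r^{2\beta}.$$

(iii) *For the same $n$ and $d$ as in* (ii),
$$e^{-C\eta}r\le\mathcal D_n(\mathscr E_d)\le e^{C\eta}r .$$

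*The lower bounds remain true under the restriction $\frac12\le f\le\frac32$.*

We next return to a general space satisfying A1 and A2, and consider exponential families. For a finite set $M$ containing $0$, let
$$\mathscr G_M=\{f=e^P\text{ density}:\ P\in V_M,\ \|P\|_2\le b,\ \|f\|_2\le b\}.$$
Here $f$ need not be close to $S_Mf$, but it is determined by $S_Mf$. We apply Theorem 1 at each step of an iteration that recovers $f$ from $S_Mf$.

Call $V_M$ *homogeneous* if it is invariant, as a space of everywhere defined functions, under a transitive group of measure-preserving bijections of $\mathcal X$. This holds for every set of monomials on the discrete cube. It also holds for every translation-invariant space of trigonometric polynomials.

**THEOREM 3.** *Assume* A1 *and* A2. *Let $b>1$ and $\lambda\ge1$, and let $M\ni0$ have degree at most $\lambda$. Let $T(f)=\int\phi(f)$, where $\phi$ is continuous on $[0,\infty)$ and $\phi(u)/u^2\to0$ as $u\to\infty$.*

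(i) *For every $\varepsilon>0$ there is a constant $C=C(\phi,\lambda,b,\varepsilon)$ such that $\mathcal R_n(T,\mathscr G_M)\le\varepsilon$ whenever $n\ge C\sqrt{|M|}$.*

(ii) *Suppose that $V_M$ is homogeneous, that $|M|\ge2$, and that for some $a>0$ and $\gamma\in\mathbb R$,*
$$\phi(1+u)-\phi(1)-\gamma u\ge\frac{au^2}{1+|u|}\qquad(u\ge-1).\tag{3.2}$$
*Then, with $c=c(a,\lambda,b)>0$,*
$$\mathcal R_n(T,\mathscr G_M)\ge c\min\Big\{1,\frac{\sqrt{|M|}}n\Big\},\qquad
\mathcal D_n(\mathscr G_M)\ge c\min\Big\{1,\sqrt{\frac{|M|}n}\Big\}.$$

*In particular, along any sequence of models as in* (ii), *with $\phi,\lambda$ and $b$ fixed, $T$ can be estimated uniformly consistently if and only if $|M|/n^2\to0$.*

### 3.2. Entropy and total variation

Let $T_{\rm tv}(f)=\frac12\int|f-1|$ and $T_{\rm ent}(f)=\int f\log f$. The first integrand belongs to $\Phi_1$. The restriction of the second to $[a_0,\infty)$, where $0<a_0\le\frac12$ is fixed, extends to a multiple of an element of $\Phi_2$. Both satisfy the condition in Theorem 2(ii). We obtain the following.

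**COROLLARY 2.** *If $d\to\infty$ and $\log n=O((\log d)^{3/2})$, then*
$$\mathcal D_n(\mathscr E_d)\asymp r,\qquad
\mathcal R_n(T_{\rm tv},\mathscr E_d)\asymp r^2,\qquad
\mathcal R_n(T_{\rm ent},\mathscr E_d\cap\{f\ge a_0\})\asymp r^4 .$$
*If $\log n/\log d\to\infty$ and $\log n=o((\log d)^2)$, the three risks are $r^{1+o(1)}$, $r^{2+o(1)}$ and $r^{4+o(1)}$.*

For comparison, the remainder of a second-order expansion around a preliminary estimator is controlled by $\int|\hat f-f|^3$. In the first range of Corollary 2, the maximal expectation of this quantity is at least of order $r^3$, whatever $\hat f$ is.

Theorem 3 applies to both functionals, and to the squared Hellinger distance to $\mu$, without any lower bound on $f$. Indeed, the three integrands satisfy (3.2). Consider Gibbs measures on $\{-1,1\}^d$ with all interactions up to a fixed order $\ell$, subject to the bounds defining $\mathscr G_M$. At every sufficiently small fixed accuracy, of order $d^{\ell/2}$ observations are necessary and sufficient for these functionals, while the density requires at least of order $d^\ell$. For Ising models the two orders are $d$ and $d^2$.

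## 4. Proofs

The lower bounds are proved in the Appendix. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 4.1. Proof of Theorem 1

Any $P\in V_M$ can be written as $R_tQ$ with $\|Q\|_2\le e^{t\lambda}\|P\|_2$. Hence A2 gives
$$\|P\|_q\le(q-1)^{\lambda/2}\|P\|_2,\qquad q\ge2.\tag{4.1}$$
By A1, condition A2 also holds for complex functions. The next lemma uses a device familiar from constructive field theory [see Simon and Høegh-Krohn (1972)].

**LEMMA 1.** *Let $0<\tau\le1$. For $P\in V_M$, the operator $A(P)$ is self-adjoint and*
$$\|A(P)\|\le\tau^{-\lambda/2}\|P\|_2 .$$
*If $Y$ is a square-integrable random element of $V_M$ with mean $P$, then, as an operator on $\mathbb L^2(\mu\otimes\mu)$,*
$$\big\|E[A(Y-P)\otimes A(Y-P)]\big\|\le\tau^{-\lambda}v(Y).$$

**PROOF.** We have $\langle A(P)g,h\rangle=\int P\,(R_\tau g)\,\overline{R_\tau h}$, which gives the symmetry. Let $q=1+e^{2\tau}$. Then $(1-2/q)^{-1}=\coth\tau\le1+1/\tau$. By Hölder's inequality, A2 and (4.1),
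$$|\langle A(P)g,h\rangle|\le\|P\|_{1+1/\tau}\|R_\tau g\|_q\|R_\tau h\|_q\le\tau^{-\lambda/2}\|P\|_2\|g\|_2\|h\|_2 .$$
The second operator is $(R_\tau\otimes R_\tau)\,\Gamma_Y\,(R_\tau\otimes R_\tau)$, where $\Gamma_Y$ acts by multiplication. The function $\Gamma_Y$ has degree at most $2\lambda$ on the product space, which satisfies A1 and A2. The first bound applies there. $\square$

**LEMMA 2.** *If $P\in V_M$ and $\|P\|_2\le b$, then for every real $t$,*
$$\|e^{\mathrm itA(P)}1-e^{\mathrm itP}\|_2\le|t|\Big\{b\sqrt{2\lambda\tau}+2\|P\|_4(t^2b^2\lambda\tau)^{1/4}\Big\}.$$

**PROOF.** Write $A=A(P)$ and $u_z=e^{\mathrm izP}$. In $\mathbb L^2(\mu)$,
$$\frac d{dz}\,e^{\mathrm i(t-z)A}u_z=\mathrm ie^{\mathrm i(t-z)A}(P-A)u_z .$$
Since $e^{\mathrm i(t-z)A}$ is unitary, it suffices to bound $\|(A-P)u_z\|_2$ for $|z|\le|t|$.

Let $Z_0,Z_1,Z_2$ be the stationary Markov chain with marginal $\mu$ and kernel $R_\tau$. Then $(Au_z)(Z_0)=E[P(Z_1)u_z(Z_2)\mid Z_0]$. Since $|u_z|=1$,
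$$\|(A-P)u_z\|_2\le\|P(Z_1)-P(Z_0)\|_2+\|P\|_4\,\|u_z(Z_2)-u_z(Z_0)\|_4 .$$
For $j=1,2$,
$$E|P(Z_j)-P(Z_0)|^2=2\langle P,(I-R_{j\tau})P\rangle\le2j\lambda\tau b^2 .$$
Finally, $|u_z(Z_2)-u_z(Z_0)|^4\le4z^2|P(Z_2)-P(Z_0)|^2$. These three bounds prove the lemma. $\square$

*Choice of the parameters.* We may assume that $\phi(0,\cdot)=0$. Let $H=2^\lambda b/\varepsilon$. Then $H\ge2/\varepsilon$, $b\sqrt\lambda\le H$ and $\|P\|_4\le H$.

Let $K=8H^2/\varepsilon$, and let $w$ be the $4K$-periodic triangular wave that equals the identity on $[-K,K]$. Then
$$|\phi(u,x)-\phi(w(u),x)|\le2|u|\mathbb 1_{|u|>K}\le2u^2/K .$$
The periodic function $u\mapsto\phi(w(u),x)$ is 1-Lipschitz and bounded by $K$. By Jackson's theorem, it is uniformly within $CK/J$ of its convolution with a nonnegative trigonometric kernel of degree at most $J$ and mean one. Take $J=\lceil4CK/\varepsilon\rceil$ and write this convolution as
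$$\phi_0(u,x)=\sum_{|l|\le J}c_l(x)e^{\mathrm it_lu},\qquad t_l=\frac{\pi l}{2K},\qquad c_{-l}=\bar c_l,\qquad|c_l|\le K .$$
We obtain
$$\|\phi(P,\cdot)-\phi_0(P,\cdot)\|_2\le2\|P\|_4^2/K+\varepsilon/4\le\varepsilon/2 .\tag{4.2}$$
Since $\hat u_{-t}=\overline{\hat u_t}$, the estimator $\hat g$ is real.

Put $U=(2J+1)K$. Then $H\le U\le H^C$, $|t_l|\le U$ and $\sum_l\|c_l\|_\infty\le U$. We choose
$$\tau=U^{-32},\qquad B=\tau^{-\lambda/2}b,$$
and we take $C_0$ so large that $W\ge8U^4B^2$. By Lemma 1, $\|A(P)\|\le B$.

*The bias.* Let $F_t=I+\mathrm itA(P)/n$, where $|t|\le U$. By independence, $E\hat u_t=F_t^n1$. For real $y$ with $y^2\le n$, a telescoping sum gives $|(1+\mathrm iy/n)^n-e^{\mathrm iy}|\le y^2/n$. The spectral theorem and Lemma 2 now give
$$\|E\hat u_t-e^{\mathrm itP}\|_2\le U^2B^2/n+4U^3\tau^{1/4}.$$
Therefore
$$\|E\hat g-\phi_0(P,\cdot)\|_2\le\frac1{8U}+\frac4{U^4}\le\frac\varepsilon2 .$$
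With (4.2), this proves the first assertion.

*The covariance.* Let $|t|,|t'|\le U$ and $v=v(Y_1)$. We have
$$E\Big[\Big(I+\frac{\mathrm it}nA(Y_1)\Big)\otimes\Big(I+\frac{\mathrm it'}nA(Y_1)\Big)\Big]=F+N,$$
where
$$F=F_t\otimes F_{t'},\qquad N=-\frac{tt'}{n^2}E[A(Y_1-P)\otimes A(Y_1-P)] .$$
Self-adjointness gives $\|F_t\|^2\le1+U^2B^2/n^2$, so $\|F\|\le1+1/n$. By Lemma 1, $\|N\|\le U^2\tau^{-\lambda}v/n^2\le1/n$. By independence,
$$E(\hat u_t\otimes\hat u_{t'})-E\hat u_t\otimes E\hat u_{t'}=\{(F+N)^n-F^n\}(1\otimes1).$$
The norm of this function is at most
$$n\|N\|(1+2/n)^n\le8U^2\tau^{-\lambda}v/n .\tag{4.3}$$
Multiplying by $c_l(x)c_{l'}(y)$ and summing over $l$ and $l'$ gives $v(\hat g)\le8U^4\tau^{-\lambda}v/n\le Wv/n$. $\square$

### 4.2. Proof of Corollary 1

For $h\in V_M$, (4.1) gives
$$\operatorname{Var}\langle Y_1,h\rangle\le\int h^2f\le\|h\|_4^2\|f\|_2\le3^\lambda b\|h\|_2^2 .\tag{4.4}$$
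The covariance operator of $Y_1$ has rank at most $|M|$, so
$$v(Y_1)\le3^\lambda b\sqrt{|M|}.\tag{4.5}$$
Apply Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$. The bias of $\hat T_n$ is at most $\|f-S_Mf\|_1+\varepsilon/2$. By (2.2), its standard deviation is at most $(Wv(Y_1)/n)^{1/2}$, which is at most $\varepsilon/2$ if $C_1$ is large enough.

If $\phi$ does not depend on $x$, then
$$|\hat T_n-E\hat T_n|\le K\sum_l\Big|\int(\hat u_{t_l}-E\hat u_{t_l})\Big| .$$
The right side does not involve $\phi$. By (4.3) with $t'=-t$, its expectation is again at most $(Wv(Y_1)/n)^{1/2}$. $\square$

### 4.3. Proof of the upper bounds in Theorem 2

With $t=t_0+(\log d)/\omega_1$ we have $\sum_{m\ge1}e^{-t\omega_m}\le C/d$. Hence $|M_0|=1$ and, for $j\geq1$,
$$|M_j|\le e^{tj\omega_1}(1+C/d)^d\le(Cd)^j .$$
For $f\in\mathscr E_d$ we have $\|f\|_2\le L$ and
$$\|f-S_jf\|_2\le L\rho^j,\qquad\sum_{j\ge0}\rho^{-2j}\|f-S_jf\|_2^2\le\frac{L^2}{1-\rho^2}.\tag{4.6}$$
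The last inequality follows from $\sum_{j:\,j\omega_1<\lambda_i}\rho^{-2j}\le e^{s\lambda_i}/(1-\rho^2)$.

We shall prove that, for a suitable constant $C_2$ and every integer $\ell\ge0$,
$$n\ge e^{C_2\ell^2}d^{\ell/2}\quad\Longrightarrow\quad\mathcal R_n(T,\mathscr E_d)\le C\rho^{\beta\ell}.\tag{4.7}$$
This implies (i). Indeed, the largest admissible $\ell$ satisfies $\ell\le2\kappa$ and
$$\ell+1>2\kappa-2C_2(2\kappa+1)^2/\log d,$$
so that $\ell\ge2\kappa-C\eta$.

For $\ell=0$, use the constant estimator $T(1)$. For $\beta=1$, (4.7) is Corollary 1 with $M=M_\ell$ and $\varepsilon=\rho^\ell$. From now on, $\ell\ge1$, $\beta>1$ and $\varepsilon=\rho^{2\ell}$. Note that $|\phi'(u,x)|\le3+|u|$.

*Approximation of $T$ by $T_\ell$.* Taylor's formula and Jensen's inequality give
$$|T(f)-T_\ell(f)|\le\|f-S_\ell f\|_2^\beta+(3+L)\|f-S_{2\ell}f\|_2+\sum_{j=\ell+1}^{2\ell}\|f-S_{2\ell-j}f\|_2^{\beta-1}\|f-S_{j-1}f\|_2 .$$
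If $\beta<2$, the term with index $j$ is at most $C\rho^{\beta\ell+(2-\beta)(j-\ell)}$, and we sum a geometric series. If $\beta=2$, the Cauchy–Schwarz inequality and (4.6) bound the sum by $L^2\rho^{2\ell-1}/(1-\rho^2)$. In both cases,
$$|T(f)-T_\ell(f)|\le C\rho^{\beta\ell}.\tag{4.8}$$

*Estimation of the nonlinear terms.* Let $\psi$ be $\phi$ or $\phi'$. There is a function $\tilde\psi$ with Lipschitz constant at most $e^{C\ell}$ such that
$$\|\psi(S_mf,\cdot)-\tilde\psi(S_mf,\cdot)\|_2\le\varepsilon\qquad(m\le\ell,\ f\in\mathscr E_d).$$
For $\psi=\phi'$, take the average of $\phi'(\cdot,x)$ over $[u,u+\varepsilon^{1/(\beta-1)}]$. For $\psi=\phi$, truncate the argument at $\pm K$, where $K\geq1$. The error is then at most $4|u|^3/K$, and (4.1) shows that $K=e^{C\ell}$ suffices.

Apply Theorem 1 to $e^{-C\ell}\tilde\psi$, with accuracy $e^{-C\ell}\varepsilon$, using the first half of the sample. By (4.5), this is permitted when $C_2$ is large. We obtain estimators $\hat g_{\psi,m}$, $m\le\ell$, with
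$$\|E\hat g_{\psi,m}-\psi(S_mf,\cdot)\|_2\le2\varepsilon,\qquad v(\hat g_{\psi,m})\le e^{C\ell^2}d^{m/2}/n .$$
The constant $C$ does not depend on $C_2$.

*The estimator.* For $\ell<j\le2\ell$, let $\hat\Delta_j$ be the empirical projection estimator of $\Delta_j$, computed from the second half of the sample. By (4.4) and (4.5), its covariance operator has norm at most $e^{C\ell}/n$, and $v(\hat\Delta_j)\le e^{C\ell}d^{j/2}/n$. Set
$$\hat T_n=\int\hat g_{\phi,\ell}+\sum_{j=\ell+1}^{2\ell}\langle\hat g_{\phi',2\ell-j},\hat\Delta_j\rangle .$$
Then $|E\hat T_n-T_\ell(f)|\le2\varepsilon(1+\sum_j\|\Delta_j\|_2)\le C\varepsilon$.

For independent random functions $Y$ and $Z$,
$$\operatorname{Var}\langle Y,Z\rangle=\langle\Gamma_Y,\Gamma_Z\rangle+\operatorname{Var}\langle Y,EZ\rangle+\operatorname{Var}\langle EY,Z\rangle .$$
We bound the first term by $v(Y)v(Z)$, the second by (2.2), and the third by means of the norm of the covariance operator of $Z=\hat\Delta_j$. Thus each of the $\ell+1$ terms of $\hat T_n$ has variance at most
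$$e^{C\ell^2}\Big(\frac{d^\ell}{n^2}+\frac{d^{\ell/2}}n+\frac1n\Big).$$
This is at most $\varepsilon^2/(\ell+1)^2$ when $C_2$ is large enough. Together with (4.8), this proves (4.7).

*The density.* By (4.4), the empirical projection estimator on $M_\ell$ satisfies $E\|\hat f-f\|_2^2\le L^2\rho^{2\ell}+Le^{C\ell}d^\ell/n$. Take the largest $\ell\geq0$ such that $n\ge e^{C\ell}\rho^{-2\ell}d^\ell$. Then $\ell\ge\kappa-C\eta$, which gives the upper bound in (iii). $\square$

### 4.4. Proof of Theorem 3(i)

In this proof, constants do not depend on the space or on $M$. Let $g=g(f)$ be an element of $\mathbb L^2(\mu)$ defined for $f\in\mathscr G_M$. Call $g$ *accessible* if $\|g\|_2$ is bounded by a constant and if, for every $\varepsilon>0$, there is an estimator $\hat g$ based on at most $C_\varepsilon\sqrt{|M|}$ observations such that
$$\|E\hat g-g\|_2\le\varepsilon,\qquad v(\hat g)\le\varepsilon\qquad\text{for all }f\in\mathscr G_M .$$

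By (4.5), $S_Mf$ is accessible. A fixed linear combination of accessible functions is accessible, since we may use disjoint subsamples. If $g$ is accessible, so is $S_Mg$, since $S_M$ and $S_M\otimes S_M$ are contractions.

Finally, if $g\in V_M$ is accessible and $\psi$ is a fixed Lipschitz function, then $\psi(g)$ is accessible. To see this, apply Theorem 1 to independent copies of $S_M\hat g$. Their mean is arbitrarily close to $g$, and $v(S_M\hat g)\le1$. The number of copies required is therefore bounded by a constant.

Let $B\ge1$ and $\sigma(u)=\min(e^u,B)$. Define $Q_0=0$ and
$$Q_{j+1}=Q_j+B^{-1}S_M\big(f-\sigma(Q_j)\big).$$
This is a gradient iteration of the kind used by Kakade, Kalai, Kanade and Shamir (2011). For fixed $B$ and $j$, the function $Q_j$ is accessible. We now show that $\sigma(Q_j)$ approximates $f=e^P$ on average over $j$.

Let $z=S_M(f-\sigma(P))=S_M(f-B)_+$. The dual form of (4.1) gives
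$$\|z\|_2\le3^{\lambda/2}\|(f-B)_+\|_{4/3}\le3^{\lambda/2}b^{3/2}B^{-1/2}=:\delta .$$
Take $B$ so large that $\delta\le1$, and let $J=\lfloor B/\delta\rfloor$. With $D_j=Q_j-P$ and $w_j=\sigma(Q_j)-\sigma(P)$, we have
$$D_{j+1}=D_j-B^{-1}S_Mw_j+B^{-1}z .$$
Since $\sigma$ is nondecreasing and $B$-Lipschitz, $w_j^2\le BD_jw_j$. Since $D_j\in V_M$, it follows that
$$\|D_j-B^{-1}S_Mw_j\|_2^2\le\|D_j\|_2^2-B^{-1}\langle D_j,w_j\rangle .$$
Hence $\|D_j\|_2\le b+j\delta/B\le b+1$ for $j\le J$, and
$$\|D_{j+1}\|_2^2\le\|D_j\|_2^2-B^{-1}\langle D_j,w_j\rangle+(2b+3)\delta/B .$$
Summing over $j<J$ gives
$$\frac1J\sum_{j<J}\langle D_j,w_j\rangle\le\frac{Bb^2}J+(2b+3)\delta\le7b^2\delta .$$

The function $\log\sigma$ is nondecreasing and 1-Lipschitz. Therefore
$$D_jw_j\ge\{\log\sigma(Q_j)-\log\sigma(P)\}\,w_j\ge\frac{w_j^2}{|w_j|+f}.$$
By the Cauchy–Schwarz inequality, $m=J^{-1}\sum_{j<J}\|w_j\|_1$ satisfies $m^2\le7b^2\delta(m+1)$. Moreover, $\|f-\sigma(P)\|_1\le b^2/B$. Thus
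$$\frac1J\sum_{j<J}\|\sigma(Q_j)-f\|_1\longrightarrow0\qquad\text{as }B\to\infty,\tag{4.9}$$
at a rate that depends only on $\lambda$ and $b$.

Given $\varepsilon'>0$, the assumptions on $\phi$ provide a Lipschitz function $\phi_1$ with $|\phi(u)-\phi_1(u)|\le\varepsilon'(1+u^2)$ on $[0,\infty)$. By (4.9), we can fix $B$ so that the integral of
$$g=\frac1J\sum_{j<J}\phi_1(\sigma(Q_j))$$
is within $\varepsilon'(2+b^2)$ of $T(f)$. The function $g$ is accessible. By (2.2), $\int g$ can be estimated to any fixed accuracy from $O(\sqrt{|M|})$ observations. $\square$

## APPENDIX

**Lower bounds.** Our priors are nonlinear functions of a Gaussian polynomial, as in De, Li, Nadimpalli and Servedio (2024). We analyze them by concentration. If $\xi$ is a standard Gaussian vector in $\mathbb R^k$ conditioned on a closed convex set $\mathcal B$ of positive measure, and $F$ is $\Lambda$-Lipschitz on $\mathcal B$, then
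$$Ee^{F(\xi)-EF(\xi)}\le e^{\Lambda^2/2}\tag{A.1}$$
[see Ledoux (2001)]. Part (b) below uses an information inequality in the manner of Xu and Raginsky (2017).

**LEMMA 3.** *Let $\xi$ be as above. Suppose that $\mathscr F$ contains $1$ and densities $f_\xi$, $\xi\in\mathcal B$, such that*
$$Ef_\xi=1,\qquad\|f_\xi-1\|_2\le\delta,\qquad\|f_\xi-f_{\xi'}\|_2\le\delta|\xi-\xi'|/\sqrt k .$$

(a) *If $T(f_\xi)\ge T(1)+2\Delta$ with probability at least $p$, where $\Delta>0$, then*
$$\mathcal R_n(T,\mathscr F)\ge\tfrac14\Delta p^2e^{-n^2\delta^4/(2k)} .$$

(b) $2\mathcal D_n(\mathscr F)\ge E\|f_\xi-1\|_1-\delta^2\sqrt{2n/k}$.

**PROOF.** (a) Let $\mathbb P=\mu^{\otimes n}$, and let $\mathbb Q$ be the law of the sample when $\xi$ is random. Let $\xi'$ be an independent copy of $\xi$. Applying (A.1) conditionally on $\xi'$, we get
$$\int\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2d\mathbb P=E\langle f_\xi,f_{\xi'}\rangle^n\le Ee^{n\langle f_\xi-1,f_{\xi'}-1\rangle}\le e^{n^2\delta^4/(2k)} .$$
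Let $\hat T$ have maximal risk $\mathcal R$. We may assume that $\mathcal R\le\Delta/2$. By Markov's inequality, the event $\Omega=\{\hat T\ge T(1)+\Delta\}$ satisfies $\mathbb P(\Omega)\le\mathcal R/\Delta$ and $\mathbb Q(\Omega)\ge p/2$. The Cauchy–Schwarz inequality gives $\mathbb Q(\Omega)^2\le\mathbb P(\Omega)e^{n^2\delta^4/(2k)}$, and (a) follows.

(b) Given $\hat f$, let $\hat h=\operatorname{sign}(\hat f-1)$. Then $\|\hat f-f_\xi\|_1\ge\|\hat f-1\|_1-\langle f_\xi-1,\hat h\rangle$, and so
$$2\|\hat f-f_\xi\|_1\ge\|f_\xi-1\|_1-\langle f_\xi-1,\hat h\rangle .$$
The mutual information between $\xi$ and the sample is at most $nE\int f_\xi\log f_\xi\le n\delta^2$. Compare their joint law with the product of its marginals. The variational formula for relative entropy and (A.1) give, for every $t>0$,
$$tE\langle f_\xi-1,\hat h\rangle\le n\delta^2+t^2\delta^2/(2k).$$
It remains to optimize in $t$. $\square$

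*Proof of the lower bounds in Theorem 2.* Let $1\le\ell\le\sqrt d$ and $k=\binom d\ell$. For $S\subset\{1,\dots,d\}$ with $|S|=\ell$, put $p_S(x)=\prod_{j\in S}e_1(x_j)$. This function has degree $\ell\omega_1$. Take $\mathcal B=\mathbb R^k$, let $\chi(u)=\max\{-1,\min(u,1)\}$, and define
$$G_\xi=k^{-1/2}\sum_S\xi_Sp_S,\qquad h_\xi=\chi(G_\xi)-\int\chi(G_\xi),\qquad f_\xi=1+\delta R_{s/2}h_\xi .$$
We have $\|h_\xi\|_2\le1$ and $|h_\xi|\le2$. Thus, if $\delta$ is a small enough constant, $f_\xi\in\mathscr E_d$ and $|f_\xi-1|\le2\delta\le\frac12$. For (ii) we also require $2\delta\le a$. Since $\chi$ is odd and 1-Lipschitz, the hypotheses of Lemma 3 hold.

Let $N_\xi=\sum_S\langle h_\xi,p_S\rangle^2$, which lies in $[0,1]$. The operator $R_{s/2}$ has positive eigenvalues, so
$$\|f_\xi-1\|_1\ge\tfrac12\delta\langle R_{s/2}h_\xi,h_\xi\rangle\ge\tfrac12\delta\rho^\ell N_\xi .$$
Put $m_4=\int e_1^4\,d\nu$, which is finite by (4.1). A fixed set of $j$ coordinates is contained in a uniformly chosen $S'$ with probability at most $(\ell/d)^j$. Hence
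$$E\int G_\xi^4=\frac3{k^2}\sum_{S,S'}m_4^{|S\cap S'|}\le3\Big(1+\frac{(m_4-1)\ell}d\Big)^\ell\le3e^{m_4}.$$
Also $E\int G_\xi^2=1$. The Paley–Zygmund inequality gives $E\int G_\xi\chi(G_\xi)\ge c$. The left side equals $E\langle G_\xi,h_\xi\rangle$, which is at most $(EN_\xi)^{1/2}$. It follows that
$$\|f_\xi-1\|_1\ge c\delta\rho^\ell\quad\text{with probability at least }c,\tag{A.2}$$
where $c$ does not depend on $\delta$.

For $\theta\in\{\kappa,2\kappa\}$, let $\ell$ be the smallest positive integer such that $(d\rho^2/\ell)^\ell\ge d^\theta$. Then $k\rho^{2\ell}\ge d^\theta$. Since $\kappa\le\log d$, for $d\ge d_0$ we have $\ell\le\lceil2\theta\rceil\le\sqrt d$. By minimality,
$$\ell\le\theta+1+C\ell^2/\log d\le\theta+C\eta .$$

For (ii), take $\theta=2\kappa$, so that $k\ge n^2$. The assumption on $\phi$ and Jensen's inequality give $T(f_\xi)-T(1)\ge a\|f_\xi-1\|_1^\beta$. By (A.2) and Lemma 3(a), the minimax risk is at least $c\rho^{\beta\ell}\ge e^{-C\eta}r^{2\beta}$.

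For (iii), take $\theta=\kappa$, so that $\sqrt{n/k}\le\rho^\ell$. Lemma 3(b) gives $2\mathcal D_n\ge(c\delta-\sqrt2\delta^2)\rho^\ell$. Choosing $\delta$ small enough completes the proof. $\square$

*Proof of Theorem 3(ii).* Let $k=|M|-1$ and $G_\xi=k^{-1/2}\sum_{i\in M\setminus\{0\}}\xi_ip_i$. The group acts orthogonally on the centered functions of $V_M$. Hence $\sum_{i\in M\setminus\{0\}}p_i^2$ is invariant, and so it equals $k$ everywhere. For a standard Gaussian $\xi$, each $G_\xi(x)$ is therefore standard normal.

The set
$$\mathcal B=\Big\{\xi:\int\cosh G_\xi\le40\Big\}$$
is closed, convex and invariant under the induced action. By Markov's inequality, its complement has probability at most $e^{1/2}/40<1/24$. By the Paley–Zygmund inequality, $\|G_\xi\|_2^2\ge\frac12$ with probability at least $1/12$. After conditioning on $\mathcal B$, this event still has probability at least $1/24$.

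For $0<\alpha\le\frac18$ and $\xi\in\mathcal B$, let $f_\xi=e^{\alpha G_\xi}/\int e^{\alpha G_\xi}$. Since $\int e^{|G_\xi|}\le80$ and $\int G_\xi=0$, the denominator lies in $[1,1+C\alpha^2]$, and
$$\|G_\xi\|_4+\|f_\xi\|_4\le C,\qquad\|f_\xi-1-\alpha G_\xi\|_2\le C\alpha^2,\qquad\|\log f_\xi\|_2\le C\alpha .$$
Thus $f_\xi\in\mathscr G_M$ when $\alpha$ is small enough. The function $Ef_\xi$ is invariant, and so it equals 1.

Along a segment of $\mathcal B$ with direction $\zeta$, the derivative of $f_\xi$ is $\alpha f_\xi(G_\zeta-\int f_\xi G_\zeta)$. By (4.1), its $\mathbb L^2$ norm is at most $C\alpha|\zeta|/\sqrt k$. Lemma 3 therefore applies with $\delta=C\alpha$.

When $\|G_\xi\|_2^2\ge\frac12$, Hölder's inequality gives $\|G_\xi\|_1\ge\|G_\xi\|_2^3/\|G_\xi\|_4^2\ge c$. Hence $\|f_\xi-1\|_1\ge c\alpha$ for all $\alpha\le\alpha_0$, where $\alpha_0$ is a small constant. On the same event, (3.2) and the Cauchy–Schwarz inequality give
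$$T(f_\xi)-T(1)\ge\tfrac13a\|f_\xi-1\|_1^2\ge c\alpha^2 .$$
By Lemma 3,
$$\mathcal R_n(T,\mathscr G_M)\ge c\alpha^2e^{-Cn^2\alpha^4/k},\qquad\mathcal D_n(\mathscr G_M)\ge c\alpha-C\alpha^2\sqrt{n/k}.$$
Take $\alpha^2=\min\{\alpha_0^2,\sqrt k/n\}$ in the first bound. In the second, take $\alpha=c'\min\{1,\sqrt{k/n}\}$ with $c'$ small. $\square$
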